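\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pj}{\mathcal{P}}
\newcommand{\gm}{\mathfrak{g}}
\newcommand{\Ro}{\overline{R}}
\newcommand{\Ri}{\underline{R}}

\title{A Short Analysis of Zeroth-Order Feedback-Based Optimization for Distributed Demand Response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order feedback lets the agents in a demand response program minimize a joint cost without a model of the grid. Jin, Tang and Song proved that a randomized coordinate method needs $\mathcal{O}(d/\epsilon)$ function values on a box, and that a two-point Gaussian method needs $\mathcal{O}(d/\epsilon^2)$ on a compact convex set, for both convex and nonconvex costs. We give a short, self-contained proof of these four results. Each follows from the same one-step inequality by a choice of comparison point. The proof also removes the requirement that $\epsilon$ be small for the Gaussian method, and allows square-summable smoothing radii for the nonconvex coordinate method.
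\end{abstract}

\section{Introduction}

In distributed demand response (DDR), an aggregator steers the loads of many users toward a target. The physics of the grid enters through a cost that can be measured but not differentiated, so gradients must be estimated from function values. Jin, Tang and Song~\cite{JTS} proposed two algorithms for this task, 2-ZFGD and RZFCD. Their main result is that RZFCD has oracle complexity $\mathcal{O}(d/\epsilon)$ under box constraints, with or without convexity \cite[Theorems 3--4]{JTS}. For general convex constraints they obtain $\mathcal{O}(d/\epsilon^2)$ with 2-ZFGD \cite[Theorems 1--2]{JTS}.

Their convex and nonconvex proofs follow separate routes. The nonconvex proofs first bound a substitute for the stationarity measure and then convert it, using results from \cite{Nes13,DL}. The analysis of 2-ZFGD further relies on a smoothed surrogate of the cost from \cite{TRL} and on an estimate from \cite{DD}. We show that none of these tools is needed.

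\subsection{Related Works}

\paragraph*{Projected steps with errors}
Our starting point, Lemma~\ref{lem:step}, is the classical three-point inequality~\cite{CT} with a gradient error. Inequalities of this type were used by Lan~\cite{Lan} for convex stochastic problems and by Reddi et al.~\cite{Reddi} for nonconvex ones. Another opens the proof of \cite[Theorem 1]{JTS}.

\paragraph*{Randomized coordinate descent}
For exact derivatives, the convex rate is due to Nesterov \cite[Theorem 5]{Nes12}. Lu and Xiao~\cite{LX} extended it through a blockwise gradient mapping, and Patrascu and Necoara~\cite{PN} treated nonconvex costs. Inexact steps were studied in~\cite{TRG}. Our potential function in Section~\ref{sec:convex} is Nesterov's.

\paragraph*{Nonconvex stochastic gradient methods}
Davis and Drusvyatskiy~\cite{DD} used the Moreau envelope as a potential. Fatkhullin and He~\cite{FH} added the objective to it and bounded the envelope by inserting a test point. Step 1 of Appendix~\ref{app:nonconvex} is their argument in Euclidean form, adapted to a biased estimator.

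\paragraph*{Zeroth-order gradient estimation}
Two-point estimators are usually analyzed by smoothing~\cite{NS} or by Taylor expansion~\cite{Duchi}. We take the second route, and use a reflection to keep the bias of order $r\sqrt d$ at smoothing radius $r$.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Algorithm & Cost & Comparison point & Complexity\\
\midrule
RZFCD & convex & $x^*_\alpha$ & $\mathcal{O}(d/\epsilon)$\\
RZFCD & nonconvex & $x_\alpha-\eta_\alpha\gm_\alpha(x;\underline L_F)$ & $\mathcal{O}(d/\epsilon)$\\
2-ZFGD & convex & $(1-\delta)x^*$ & $\mathcal{O}(d/\epsilon^2)$\\
2-ZFGD & nonconvex & proximal point of $x$ & $\mathcal{O}(d/\epsilon^2)$\\
\bottomrule
\end{tabular}
\caption{The four results of \cite{JTS} and the point $y$ of Lemma~\ref{lem:step} that proves each.}
\label{tab}
\end{table}

\subsection{Our Contributions}

We prove the four theorems of \cite{JTS} for the same algorithms and parameter ranges; see Table~\ref{tab}.
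\begin{enumerate}
\item Both halves of the main result become substitutions into one scalar inequality, \eqref{eq:key}. The convex half is Nesterov's argument with an error term. For the nonconvex half we build the comparison point from the stationarity measure itself, so that this measure appears directly in the decrease of the cost. There is no exact step to compare with, and no appeal to nonexpansiveness or to monotonicity of the gradient mapping in its parameter.
\item For 2-ZFGD, one direct lemma bounds both the bias and the second moment of the estimation error, without a surrogate function. Both theorems then follow from one recursion, \eqref{eq:sgd}, and hold for every $\epsilon>0$.
\end{enumerate}
None of the cited results is assumed in the proofs.

\paragraph*{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $\mathbb{B}_d$ for the closed unit ball, and $\Pj_C$ for the projection onto a closed convex set $C$. The indices $\alpha,\beta$ label coordinates, with unit vectors $e_\alpha$ and partial derivatives $\partial_\alpha$. Expectation conditioned on the history up to $x(k)$ is $\E_k$.

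\section{Problem Formulation and Preliminaries}

\subsection{Formulation of the Problem}

The DDR problem is
\[
\min_{x\in\X}\ F(x)=\phi(x)+f(x),\qquad f(x)=\sum_{i=1}^N f_i(x_i),\qquad \X=\prod_{i=1}^N\X_i\subset\mathbb{R}^d .
\]
Here $\X$ is compact and convex with $0$ in its interior, and $\phi,f$ are continuously differentiable on $\X$. Agent $i$ can differentiate its own cost $f_i$, whereas $\phi$ is available only through its values on $\X$. Fix a minimizer $x^*$ and a starting point $x(0)$, and put $F^*=F(x^*)$ and $\Delta=F(x(0))-F^*$. Stationarity is measured by the gradient mapping
\[
\gm(x;M)=M\bigl(x-\Pj_\X[x-\nabla F(x)/M]\bigr).
\]

\begin{definition}
A function $h$ is $\Lambda$-Lipschitz if $|h(x)-h(y)|\le\Lambda\|x-y\|$ on its domain, and $L$-smooth if $\|\nabla h(x)-\nabla h(y)\|\le L\|x-y\|$. It is $(L_1,\dots,L_d)$-coordinatewise smooth if, for each $\alpha$, it is $L_\alpha$-smooth as a function of $x_\alpha$ whenever the other entries are held fixed.
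\end{definition}

\subsection{Preliminaries on Projected Steps}

Let $C$ be closed and convex, and let $h$ be $L$-smooth on $C$. We use two textbook facts, valid for all $x,y\in C$ and all vectors $v$:
\begin{gather}
|h(y)-h(x)-\langle\nabla h(x),y-x\rangle|\le\tfrac L2\|y-x\|^2,\label{eq:taylor}\\
\langle v-\Pj_C[v],\,y-\Pj_C[v]\rangle\le0.\label{eq:proj}
\end{gather}
The first lemma compares an inexact step with an arbitrary point $y$. The second supplies a good choice of $y$ when convexity is not available.

\begin{lemma}\label{lem:step}
Let $x\in C$, $\eta>0$, $g=\nabla h(x)+\xi$ and $x^+=\Pj_C[x-\eta g]$. For every $y\in C$,
\[
h(x^+)+\frac{\|x^+-y\|^2}{2\eta}
\le h(x)+\langle\nabla h(x),y-x\rangle+\frac{\|x-y\|^2}{2\eta}
+\langle\xi,y-x^+\rangle-\frac{1-\eta L}{2\eta}\|x^+-x\|^2 .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:taylor} and \eqref{eq:proj}, respectively,
\begin{align*}
h(x^+)&\le h(x)+\langle\nabla h(x),y-x\rangle+\langle\xi,y-x^+\rangle+\langle g,x^+-y\rangle+\tfrac L2\|x^+-x\|^2,\\
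2\eta\langle g,x^+-y\rangle&\le2\langle x-x^+,x^+-y\rangle=\|x-y\|^2-\|x^+-y\|^2-\|x^+-x\|^2 .
\end{align*}
Insert the second line into the first.
\end{proof}

\begin{lemma}\label{lem:test}
Let $x\in C$ and $\gamma=M(x-\Pj_C[x-a/M])$ for a vector $a$ and $M>0$. If $0<t\le1/M$, then $y=x-t\gamma$ lies in $C$ and
\[
\langle a,y-x\rangle+\frac{\|y-x\|^2}{2t}\le-\frac t2\|\gamma\|^2 .
\]
\end{lemma}
\begin{proof}
The point $y$ lies between $x$ and $\Pj_C[x-a/M]$. Applying \eqref{eq:proj} to $v=x-a/M$ and the point $x$ gives $\langle a,\gamma\rangle\ge\|\gamma\|^2$, which is the claim.
\end{proof}

\section{Algorithms}

We recall the two algorithms of \cite{JTS} and state their guarantees, numbered as in that paper. Each algorithm evaluates $\phi$ twice per iteration.

\subsection{2-ZFGD}

Fix a step size $\eta>0$, radii $r(k)>0$, a shrinkage factor $\delta\in(0,1)$, and $x(0)\in(1-\delta)\X$. Iteration $k$, with $x=x(k)$ and $r=r(k)$, draws a fresh $\zeta\sim\mathcal N(0,I_d)$ and sets
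\[
z=\Pj_{(\X-x)/r}[\zeta],\qquad
G=\frac{\phi(x+rz)-\phi(x)}{r}\,z,\qquad
x(k+1)=\Pj_{(1-\delta)\X}\bigl[x-\eta(\nabla f(x)+G)\bigr].
\]
Since $\X$ is a product, both projections split among the agents. Let $\Ri$ be the largest and $\Ro$ the smallest radius with $\Ri\mathbb{B}_d\subseteq\X\subseteq\Ro\mathbb{B}_d$. In the next two theorems, $F$ is $L_F$-smooth, and $\phi$ is $\Lambda_\phi$-Lipschitz and $L_\phi$-smooth with $L_\phi\le L_F$.

\begin{theorem}\label{thm:1}
Let $F$ be convex and $\Lambda_F$-Lipschitz with $\Lambda_\phi\le\Lambda_F$, and let $\epsilon>0$. If
\begin{gather*}
\delta\le\frac{\epsilon}{5\Lambda_F(\Ro+\Lambda_\phi/(2L_Fd))},\qquad
\eta\le\frac1{2(d+5)}\min\Bigl\{\frac{\epsilon}{5\Lambda_\phi^2},\frac1{L_F}\Bigr\},\qquad
K\ge\frac{10\Ro^2}{\eta\epsilon},\\
\sum_{k<K}r(k)\le2\sqrt d\,\Ro,\qquad
\sum_{k<K}r(k)^2\le\frac{4\Ro^2}{d+5},\qquad
\max_{k<K}r(k)\le\frac{\delta\Ri}{2\sqrt{\frac d2+4\ln\frac{8\Ro}{\Ri}+2\ln\frac d{\delta^3}}},
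\end{gather*}
then 2-ZFGD achieves $\min_{1\le k\le K}\E[F(x(k))-F^*]\le\epsilon$.
\end{theorem}

\begin{theorem}\label{thm:2}
Let $\epsilon>0$. If
\begin{gather*}
\delta\le\frac{\sqrt\epsilon}{5L_F(\Ro+\Lambda_\phi/(2L_Fd))},\qquad
\eta\le\frac1{L_F(d+5)}\min\Bigl\{\frac{\epsilon}{30\Lambda_\phi^2},1\Bigr\},\qquad
K\ge\frac{15\Delta}{\eta\epsilon},\\
\sum_{k<K}r(k)^2\le\frac{\Delta}{L_\phi(d+6)},\qquad
\max_{k<K}r(k)\le\frac{\delta\Ri}{2\sqrt{\frac d2+4\ln\frac{8\Ro}{\Ri}+\ln\frac{d^3}{\delta^7}}},
\end{gather*}
then 2-ZFGD achieves $\min_{0\le k<K}\E\|\gm(x(k);L_F)\|^2\le\epsilon$.
\end{theorem}

The proofs are in Appendices~\ref{app:aux}--\ref{app:nonconvex}. The largest permitted $\eta$ and the smallest permitted $K$ give the following bound.

\begin{corollary}
In both settings, 2-ZFGD has oracle complexity $\mathcal{O}(d/\epsilon^2)$.
\end{corollary}

\subsection{RZFCD}

Now let $\X=\prod_{\beta}[l_\beta,u_\beta]$ and $x(0)\in\X$, and fix step sizes $\eta_\beta>0$ and radii $r_\beta(k)>0$. Iteration $k$ draws $\alpha$ uniformly from $\{1,\dots,d\}$, independently of the past. With $x=x(k)$ and $r=r_\alpha(k)$, it picks a sign $z=\pm1$ such that $x+rze_\alpha\in\X$, and changes only the $\alpha$th entry:
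\[
g=\partial_\alpha f(x)+\frac{\phi(x+rze_\alpha)-\phi(x)}{r}\,z,\qquad
x_\alpha(k+1)=\Pj_{[l_\alpha,u_\alpha]}[x_\alpha-\eta_\alpha g].
\]
As in \cite{JTS}, the radii must be small enough for a feasible sign to exist; $r_\beta(k)\le(u_\beta-l_\beta)/2$ suffices. When both signs are feasible, \cite{JTS} tosses a coin, but our proof allows any rule.

In the next two theorems, $F$ and $\phi$ are coordinatewise smooth with constants $L_{F,\beta}$ and $L_{\phi,\beta}$, and $\eta_\beta L_{F,\beta}\le1$ for all $\beta$. We put
\[
\rho_\beta(k)=\tfrac12L_{\phi,\beta}\,r_\beta(k),\qquad
\underline L_F=\min_\beta L_{F,\beta},\qquad
\underline\eta=\min_\beta\eta_\beta .
\]

\begin{theorem}\label{thm:3}
If $F$ is convex, then RZFCD satisfies
\[
\min_{0\le k\le K}\E[F(x(k))-F^*]\le\frac d{K+d}\biggl(\Delta+\sum_\beta\frac{(x_\beta(0)-x^*_\beta)^2}{2\eta_\beta}
+\frac1d\sum_{k<K}\sum_\beta(u_\beta-l_\beta)\rho_\beta(k)\biggr).
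\]
\end{theorem}

\begin{theorem}\label{thm:4}
Whether or not $F$ is convex, RZFCD satisfies
\[
\frac1K\sum_{k<K}\E\|\gm(x(k);\underline L_F)\|^2\le\frac d{\underline\eta K}\biggl(2\Delta+\frac1d\sum_{k<K}\sum_\beta\eta_\beta\rho_\beta(k)^2\biggr).
\]
\end{theorem}

\begin{corollary}\label{cor:main}
If $\sum_{\beta,k}r_\beta(k)<\infty$, then both bounds are $\mathcal{O}(d/K)$, and RZFCD has oracle complexity $\mathcal{O}(d/\epsilon)$ in both settings. For Theorem~\ref{thm:4}, $\sum_{\beta,k}r_\beta(k)^2<\infty$ is enough.
\end{corollary}

Corollary~\ref{cor:main} contains the main result of \cite{JTS}. As in that paper, $\mathcal{O}$ hides the initial gap and the quantities that depend on the box, the smoothness constants, the step sizes and the radii.

\begin{remark}
The last display of \cite[Section 4.1]{JTS} has $\frac1{2d}\sum_\beta(u_\beta-l_\beta)^2/\eta_\beta$ in place of our distance term. Its factor $1/d$ is a slip, which does not affect the theorem stated there. To see this, take $\X=[-\frac12,\frac12]^d$, $\phi=0$, $F(x)=\frac18\sum_\beta x_\beta$, $\eta_\beta=1$, $x_\beta(0)=\frac12$ and $K=4d$. Each step lowers $F$ by at most $\frac1{64}$, so the gap stays at least $\frac d{16}$. As the radii tend to zero, that display tends to $\frac d{40}+\frac1{10}$, which is smaller for $d\ge3$. Our distance term agrees with \cite{Nes12,LX}.
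\end{remark}

\section{Analysis of RZFCD}

Fix $k$, write $x=x(k)$, $x^+=x(k+1)$ and $\rho_\beta=\rho_\beta(k)$, and let $\alpha$ be the sampled coordinate. View $\phi$ and $F$ as functions of this coordinate alone. Applying \eqref{eq:taylor} to $\phi$ gives $|g-\partial_\alpha F(x)|\le\rho_\alpha$. Since $\eta_\alpha L_{F,\alpha}\le1$, Lemma~\ref{lem:step} then yields, for every $y\in[l_\alpha,u_\alpha]$,
\begin{equation}\label{eq:key}
F(x^+)+\frac{(x^+_\alpha-y)^2}{2\eta_\alpha}
\le F(x)+\partial_\alpha F(x)(y-x_\alpha)+\frac{(x_\alpha-y)^2}{2\eta_\alpha}+\rho_\alpha|x^+_\alpha-y| .
\end{equation}
It remains to choose $y$.

\subsection{The Convex Case}\label{sec:convex}

Take $y=x^*_\alpha$, and let $V(x)=F(x)-F^*+\sum_\beta(x_\beta-x^*_\beta)^2/(2\eta_\beta)$. Only the $\alpha$th entry moves, so \eqref{eq:key} gives
\[
V(x^+)\le V(x)+\partial_\alpha F(x)(x^*_\alpha-x_\alpha)+(u_\alpha-l_\alpha)\rho_\alpha .
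\]
Average over $\alpha$ and use $\langle\nabla F(x),x^*-x\rangle\le F^*-F(x)$:
\[
\E_kV(x^+)+\frac{F(x)-F^*}d\le V(x)+\frac1d\sum_\beta(u_\beta-l_\beta)\rho_\beta .
\]
Let $m$ be the minimum in Theorem~\ref{thm:3}, so that $\E V(x(K))\ge m$. Taking expectations and summing over $k<K$ gives
\[
\Bigl(1+\frac Kd\Bigr)m\le V(x(0))+\frac1d\sum_{k<K}\sum_\beta(u_\beta-l_\beta)\rho_\beta(k),
\]
which is Theorem~\ref{thm:3}.\qed

\subsection{The Nonconvex Case}

Let $\gamma=\gm(x;\underline L_F)$ and take $y=x_\alpha-\eta_\alpha\gamma_\alpha$. Projection onto a box acts entrywise and $\eta_\alpha\le1/\underline L_F$, so Lemma~\ref{lem:test} applies on $[l_\alpha,u_\alpha]$ with $a=\partial_\alpha F(x)$ and $t=\eta_\alpha$. With $s=|x^+_\alpha-y|$, inequality \eqref{eq:key} gives
\[
F(x^+)-F(x)\le-\frac{\eta_\alpha}2\gamma_\alpha^2+\rho_\alpha s-\frac{s^2}{2\eta_\alpha}
\le-\frac{\underline\eta}2\gamma_\alpha^2+\frac{\eta_\alpha}2\rho_\alpha^2 .
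\]
Average over $\alpha$:
\[
\underline\eta\,\|\gm(x;\underline L_F)\|^2\le2d\bigl(F(x)-\E_kF(x^+)\bigr)+\sum_\beta\eta_\beta\rho_\beta^2 .
\]
Taking expectations, summing over $k<K$ and using $F(x(K))\ge F^*$ proves Theorem~\ref{thm:4}.\qed

\section{Conclusion}

The guarantees of \cite{JTS} all follow from comparing one inexact projected step with a suitable feasible point. The comparison also explains the two rates. In \eqref{eq:key} the error term vanishes with the smoothing radius. In its counterpart \eqref{eq:sgd} for 2-ZFGD, a term of order $\eta d\Lambda_\phi^2$ remains, and making it small requires a step size of order $\epsilon/d$.

\appendix

\section{Auxiliary Results for 2-ZFGD}\label{app:aux}

Write $C=(1-\delta)\X$, $L=L_F$, $D=d+5$ and $\tau=\delta\Lambda_\phi/(2d)$. Fix $k<K$, and write $x=x(k)$, $x^+=x(k+1)$, $r=r(k)$ and $T=\delta\Ri/r$. The hypotheses of either Theorem~\ref{thm:1} or Theorem~\ref{thm:2} imply
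\begin{equation}\label{eq:common}
\eta LD\le1,\qquad e^{-T^2/4}\le e^{-d/2}\Bigl(\frac{\delta}{64d}\Bigr)^2 .
\end{equation}

\begin{lemma}\label{lem:est}
The error $\xi=G-\nabla\phi(x)$ satisfies
\[
\|\E_k\xi\|\le b_k\coloneqq L_\phi r\sqrt D+\tau,\qquad
\E_k\|\xi\|^2\le(D-1)\bigl(2\Lambda_\phi^2+\tfrac12L_\phi^2r^2D^2\bigr).
\]
\end{lemma}
\begin{proof}
All expectations are over $\zeta$. We use the Gaussian moments $\E\|\zeta\|^4=d(d+2)$, $\E\|\zeta\|^6=d(d+2)(d+4)$ and $\E[\|\zeta\|^2\langle\zeta,v\rangle^2]=(d+2)\|v\|^2$.

By convexity $x+\delta\Ri\mathbb{B}_d\subseteq\X$. Hence $z=\zeta$ when $\|\zeta\|\le T$, and $\|z\|\le\|\zeta\|$ always. Put $a=\nabla\phi(x)$, so that $\|a\|\le\Lambda_\phi$. On $T\mathbb{B}_d$ define $h(\zeta)=(\phi(x+r\zeta)-\phi(x))/r-\langle a,\zeta\rangle$. Then
\[
\xi=\underbrace{\langle a,\zeta\rangle\zeta-a}_{A}
+\underbrace{h(\zeta)\zeta\,\mathbf 1_{\|\zeta\|\le T}}_{B}
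+\underbrace{(G-\langle a,\zeta\rangle\zeta)\,\mathbf 1_{\|\zeta\|>T}}_{W}.
\]

\emph{The linear part} has $\E A=0$ and $\E\|A\|^2=(d+1)\|a\|^2$.

\emph{The remainder} has $|h(\zeta)|\le\frac12L_\phi r\|\zeta\|^2$ by \eqref{eq:taylor}, so $\E\|B\|^2\le\frac14L_\phi^2r^2d(d+2)(d+4)$. To bound its mean, fix a unit vector $v$ and let $\zeta'=\zeta-2\langle\zeta,v\rangle v$. This reflection preserves the law and the norm of $\zeta$, and changes the sign of $\langle\zeta,v\rangle$. If $\|\zeta\|\le T$, then $\|\nabla h\|\le L_\phi r\|\zeta\|$ on the segment from $\zeta$ to $\zeta'$, whose length is $2|\langle\zeta,v\rangle|$. Using Cauchy--Schwarz in the last step, we get
\[
\langle\E B,v\rangle=\tfrac12\E\bigl[(h(\zeta)-h(\zeta'))\langle\zeta,v\rangle\mathbf 1_{\|\zeta\|\le T}\bigr]
\le L_\phi r\,\E\bigl[\|\zeta\|\langle\zeta,v\rangle^2\bigr]\le L_\phi r\sqrt{d+2}.
\]

\emph{The tail} has $\|W\|\le2\Lambda_\phi\|\zeta\|^2\mathbf 1_{\|\zeta\|>T}$. The density of $\zeta$ multiplied by $e^{\|\zeta\|^2/4}$ is $2^{d/2}$ times the density of $\mathcal N(0,2I_d)$. Therefore
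\[
\E\|W\|^2\le4\Lambda_\phi^2\,\E\bigl[\|\zeta\|^4e^{(\|\zeta\|^2-T^2)/4}\bigr]
=16\Lambda_\phi^2\,d(d+2)\,2^{d/2}e^{-T^2/4}\le\tau^2,
\]
by \eqref{eq:common} and $d(d+2)(2/e)^{d/2}\le(d+1)^2e^{-d/7}\le196e^{-13/7}<64$.

The bound on $\|\E\xi\|$ follows. For the second moment, use $\E\|\xi\|^2\le2\E\|A+W\|^2+2\E\|B\|^2$ and
\[
\E\|A+W\|^2\le\Lambda_\phi^2\bigl(\sqrt{d+1}+\tfrac1{2d}\bigr)^2\le(d+4)\Lambda_\phi^2 .\qedhere
\]
\end{proof}

Now apply Lemma~\ref{lem:step} to $F$ on $C$, and split $\langle\xi,y-x^+\rangle=\langle\xi,y-x\rangle+\langle\xi,x-x^+\rangle$. Completing the square and using \eqref{eq:common},
\[
\langle\xi,x-x^+\rangle-\frac{1-\eta L}{2\eta}\|x^+-x\|^2\le\frac{\eta\|\xi\|^2}{2(1-\eta L)}\le\frac{\eta D\|\xi\|^2}{2(D-1)} .
\]
By Lemma~\ref{lem:est}, every $y\in C$ chosen before $\zeta$ is drawn therefore satisfies
\begin{equation}\label{eq:sgd}
\E_k\Bigl[F(x^+)+\frac{\|x^+-y\|^2-\|x-y\|^2}{2\eta}\Bigr]
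\le F(x)+\langle\nabla F(x),y-x\rangle+b_k\|y-x\|+\nu_k,
\end{equation}
where $\nu_k=\eta D\bigl(\Lambda_\phi^2+\frac14L_\phi^2r(k)^2D^2\bigr)$.

\section{Proof of Theorem~\ref{thm:1}}

Take $y=(1-\delta)x^*$ in \eqref{eq:sgd}. Convexity gives $F(x)+\langle\nabla F(x),y-x\rangle\le F(y)\le F^*+\delta\Lambda_F\Ro$, and $\|y-x\|\le2\Ro$. Summing over $k<K$,
\[
\frac1K\sum_{k=1}^K\E[F(x(k))-F^*]
\le\delta\Lambda_F\Ro+\frac{2\Ro^2}{\eta K}+2\Ro\tau+\frac{2\Ro L\sqrt D}K\sum_{k<K}r(k)+\frac1K\sum_{k<K}\nu_k .
\]
The conditions on $\delta$ and $K$ bound each of the first three terms by $\epsilon/5$. We also have $1/K\le\eta\epsilon/(10\Ro^2)$ and $\eta LD\le\frac12$. With the conditions on the radii, the last two terms are thus at most
\[
\frac{4\Ro^2LD}K\le\frac\epsilon5
\qquad\text{and}\qquad
\eta D\Lambda_\phi^2+\frac{\eta L^2D^2\Ro^2}K\le\frac\epsilon{10}+\frac\epsilon{40},
\]
respectively. The total is at most $\epsilon$.\qed

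\section{Proof of Theorem~\ref{thm:2}}\label{app:nonconvex}

\noindent\textbf{1. One step.}
For $x\in C$ let
\[
H(x)=\min_{y\in C}\bigl\{F(y)+L\|y-x\|^2\bigr\},\qquad
\gamma(x)=L\bigl(x-\Pj_C[x-\nabla F(x)/L]\bigr).
\]
By \eqref{eq:taylor}, the expression in braces is at most $F(x)+\langle\nabla F(x),y-x\rangle+\frac{3L}2\|y-x\|^2$. Lemma~\ref{lem:test} with $t=1/(3L)$ therefore gives
\begin{equation}\label{eq:H}
F^*\le H(x)\le F(x)-\frac{\|\gamma(x)\|^2}{6L}.
\end{equation}
In \eqref{eq:sgd}, take the $y$ that attains $H(x)$. On the left, $\|x^+-y\|^2-\|x-y\|^2\ge(H(x^+)-H(x))/L$. On the right, \eqref{eq:taylor} and $b_k\|y-x\|\le\frac L2\|y-x\|^2+\frac{b_k^2}{2L}$ bound the first three terms by $H(x)+\frac{b_k^2}{2L}$. With \eqref{eq:H}, this yields
\[
\E_k\Bigl[F(x^+)-F(x)+\frac{H(x^+)-H(x)}{2\eta L}\Bigr]\le-\frac{\|\gamma(x)\|^2}{6L}+\frac{b_k^2}{2L}+\nu_k .
\]

\noindent\textbf{2. Summation.}
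By \eqref{eq:H}, each of $F$ and $H$ falls by at most $\Delta$ between $x(0)$ and $x(K)$. Since $6\eta L\le1$, we obtain
\[
\frac1K\sum_{k<K}\E\|\gamma(x(k))\|^2\le\frac{4\Delta}{\eta K}+\frac3K\sum_{k<K}b_k^2+\frac{6L}K\sum_{k<K}\nu_k .
\]
The hypotheses give
\[
\frac{\Delta}{\eta K}\le\frac\epsilon{15},\qquad
\eta LD\Lambda_\phi^2\le\frac\epsilon{30},\qquad
\frac1K\sum_{k<K}L_\phi^2r(k)^2\le\frac{L\Delta}{DK}\le\frac\epsilon{15D^2},\qquad
\delta L\Ro+\tau\le\frac{\sqrt\epsilon}5 .
\]
Using $b_k^2\le2DL_\phi^2r(k)^2+2\tau^2$ and $D\ge6$, we find an index $k<K$ with
\[
\E\|\gamma(x(k))\|^2\le\frac{4\epsilon}{15}+\Bigl(\frac\epsilon{15}+6\tau^2\Bigr)+\Bigl(\frac\epsilon5+\frac\epsilon{10}\Bigr)
=\frac{19\epsilon}{30}+6\tau^2\le\Bigl(\frac45\sqrt\epsilon+\tau\Bigr)^2,
\]
where the last step uses $5\tau\le\sqrt\epsilon$.

\medskip
\noindent\textbf{3. From $C$ to $\X$.}
This short step follows \cite[Appendix A]{JTS}. Let $v=x-\nabla F(x)/L$, $p=\Pj_\X[v]$, $q=\Pj_C[v]$ and $s=q-(1-\delta)p$. Applying \eqref{eq:proj} at $q/(1-\delta)\in\X$ and at $(1-\delta)p\in C$ gives $\langle v-p,s\rangle\le0\le\langle v-q,s\rangle$. Hence $\langle q-p,\,q-p+\delta p\rangle\le0$, so $\|q-p\|\le\delta\Ro$. This says that $\|\gm(x;L)-\gamma(x)\|\le\delta L\Ro$. For the index $k$ of Step 2, the triangle inequality in $L^2$ now gives
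\[
\bigl(\E\|\gm(x(k);L)\|^2\bigr)^{1/2}\le\tfrac45\sqrt\epsilon+\tau+\delta L\Ro\le\sqrt\epsilon,
\]
which proves Theorem~\ref{thm:2}.\qed

\end{document}
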